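# Wins, Losses, and Draws: A Short Proof of the McCarthy–Dahan–White Isotonicity Theorem for Military Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCarthy, Dahan, and White (2024) model a military campaign as a discounted zero-sum stochastic game for the control of finitely many objectives. Their main theorem assumes that holding more objectives never lowers a player's attack or reinforce success probabilities, and that a reinforced objective is at least as easy to keep as to capture. It concludes that handing objectives to the maximizing player raises the value of the game by at least their total stage loss. We give a short proof under the same assumptions. Each battle is recast as a lottery that one player wins or that ends in a draw, and only a draw depends on the current owner for its effect. A stage of the campaign then becomes an order-preserving random map, and the theorem follows from one comparison of Shapley's equation at two states.

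*Key words:* stochastic game; campaign analysis; isotonicity; coupling

## 1. Introduction

### 1.1. Motivation

A force that begins a campaign with more objectives should be no worse off. McCarthy et al. (2024, Theorem 1) establish this principle for their campaign game when success probabilities improve with a player's holdings and reinforced defense is at least as easy as attack. The result justifies restricting orders to the battle fronts, which helps make their large instances solvable.

The usual monotonicity argument does not apply to the game as it is formulated. When an objective changes hands, each player loses one possible order on it and gains another. The principle can also fail: McCarthy et al. give a counterexample without the assumption on defense. This raises our question: *What do the two assumptions say about a single battle that makes the theorem immediate?*

### 1.2. Contributions

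We prove the theorem with its original assumptions and its quantitative bound, on the whole state space. There are two steps.

First, we record only which objectives a player targets, and resolve each objective by a lottery with three outcomes: Player 1 wins it, Player 2 wins it, or a draw leaves it with its owner. The assumption on defense says that the two winning probabilities sum to at most one. The other assumption says that they are monotone in the state. Using the same lottery tickets at all states therefore preserves their order (Lemma 1).

Second, we let $\delta$ be the smallest change in value from a state to one at least as large. Subtracting Shapley's equation at two such states gives $\delta\ge\gamma\delta$, where $\gamma<1$ is the discount factor. Hence $\delta\ge0$, and the same subtraction yields the quantitative bound (Theorem 1). The only outside results used are the minimax theorem and Shapley's equation, neither of which involves an order on states.

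Section 2 compares the argument with earlier work, and Section 3 defines the game. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Appendix A contains the complete proof.

## 2. Literature Review

The closest work, and the only earlier proof of the theorem known to us, is that of McCarthy et al. (2024, Appendix A). We retain two of its ideas. An attack at one state should correspond to a reinforcement at another, and the minimizer should borrow an optimal strategy from the higher state. Table 1 shows how the remaining steps are removed or replaced.

**Table 1.** Comparison of the proofs

| McCarthy et al. (2024) | This article |
|---|---|
| Induction over value iterates, followed by a limit | The inequality $\delta\ge\gamma\delta$ |
| Reduction to states differing at one objective, followed by chaining | Any ordered pair is treated directly |
| A translation of actions and mixed strategies for each such pair | The same actions are played at both states |
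| Five cases for the transition probabilities, by owner and orders | One lottery, whose odds do not depend on the owner |
| Passage from coordinatewise stochastic dominance to product distributions | Successor states are ordered in every realization |

Showing that a dynamic programming operator preserves monotonicity is the standard route to results of this kind. Smith and McCardle (2002) treat decision processes, and Bäuerle and Rieder (2017) treat risk-sensitive zero-sum games with stochastically monotone transitions. Such results assume the monotonicity of the dynamics, which must be proved here.

Our tools are also classical. Kamae et al. (1977) study order-preserving couplings, and Propp and Wilson (1996) and Fill and Machida (2001) represent transitions by order-preserving random maps. Writing a two-state Markov chain as "go to 1, go to 2, or stay" is folklore. Letting each player choose at a different one of two related states is the pattern of alternating simulation (Alur et al. 1998, Zhang and Pang 2010). Taking an extremum over pairs of states is a finite version of doubling the variables, which Luiro and Parviainen (2018) combine with coupling in stochastic games.

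We claim no novelty for the theorem or for these techniques. Our contribution is the lottery description of the campaign and the short proof it permits.

## 3. Problem Description

This section restates the model of McCarthy et al. (2024).

### 3.1. Campaign Model

Two players contest a finite set $\mathcal O$ of *objectives*, which is partitioned into totally ordered *axes*. Player 1 enters each axis at its first objective and Player 2 at its last. The axes are divided among Player $i$'s *commanders* $\mathcal C^i$, in the same way for both players. We write $\mathcal O_c$ for the objectives assigned to commander $c$, and $-i$ for the opponent of Player $i$.

### 3.2. Stochastic Game Formulation

**State space:** A state $s\in\mathcal S=\{1,2\}^{\mathcal O}$ lists the owner $s_o$ of each objective. We write $s\preceq s'$ if $s_o\le s'_o$ for all $o$. A map is *isotone* if it preserves order and *antitone* if it reverses order.

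**Action spaces:** Player 1 has an *open line of control* to $o$ when they own all objectives before $o$ on its axis. Player 2 has one when they own all objectives after $o$. Each commander may target at most one of their objectives, and it must have an open line of control.

The order is to *reinforce* if the player owns the target and to *attack* otherwise. At any given state, the targets thus determine the orders, so we identify an action with the indicator vector of its targets. With $\overline{\mathcal O}^i_s$ denoting the objectives to which Player $i$ has an open line of control, the feasible actions are

$$
\mathcal A^i_s=\Big\{a\in\{0,1\}^{\mathcal O}\ :\ a_o=0\ \text{ for } o\notin\overline{\mathcal O}^i_s,\quad \sum_{o\in\mathcal O_c}a_o\le1\ \text{ for } c\in\mathcal C^i\Big\}.
$$

**Transition probabilities:** Player $i$ has attack success probabilities $\alpha^i_{o,s}\in[0,1]$ and reinforce success probabilities $\rho^i_{o,s}\in[0,1]$. At state $s$, the players simultaneously choose actions $a^1$ and $a^2$. An objective $o$ with $s_o=-i$ then passes to Player $i$ with probability

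$$
a^i_o\,\alpha^i_{o,s}\,\big(1-a^{-i}_o\rho^{-i}_{o,s}\big), \tag{1}
$$

independently across objectives. We denote the law of the next state by $P(\cdot\mid s,a^1,a^2)$.

**Assumption 1.** *For each objective $o$, the probabilities $\alpha^1_{o,s}$ and $\rho^1_{o,s}$ are antitone in $s$, while $\alpha^2_{o,s}$ and $\rho^2_{o,s}$ are isotone in $s$.*

**Assumption 2.** *If $s$ and $s'$ differ only at $o$, with $s_o=1$ and $s'_o=2$, then*

$$
\alpha^1_{o,s'}\big(1-\rho^2_{o,s'}\big)+\alpha^2_{o,s}\big(1-\rho^1_{o,s}\big)\le1 .
$$

These are Assumptions 1 and 2 of McCarthy et al. In the second, we have rearranged the inequality and specified who owns $o$ in each state, in agreement with their verbal statement and their proof.

**Stage loss:** Each objective has a weight $\ell_o\ge0$. At state $s$, Player 1 pays Player 2 the amount $L(s)=\sum_{o:\,s_o=2}\ell_o$.

**Optimal value:** Fix $\gamma\in(0,1)$. Using randomized stationary policies, Player 1 minimizes and Player 2 maximizes $\mathbb E\sum_{t\ge0}\gamma^tL(s^{(t)})$, where $s^{(t)}$ is the state at stage $t$. We write $V^*(s)$ for the equilibrium value when $s^{(0)}=s$.

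## 4. Solution Methodology

We recall the optimality equation and then state the two steps of the argument.

### 4.1. Shapley's Equation

Shapley (1953) proved that $V^*$ exists and that $V^*(s)$ is the value of the matrix game on $\mathcal A^1_s\times\mathcal A^2_s$ with payoff

$$
L(s)+\gamma\sum_{y\in\mathcal S}P(y\mid s,a^1,a^2)\,V^*(y). \tag{2}
$$

By the minimax theorem (von Neumann 1928), Player 1 has a mixed strategy $\pi^1(s)$ that makes the expectation of (2) at most $V^*(s)$ against every action in $\mathcal A^2_s$. Likewise, Player 2 has a mixed strategy $\pi^2(s)$ that makes it at least $V^*(s)$ against every action in $\mathcal A^1_s$.

### 4.2. Isotonicity

Once the targets are fixed, one stage can be played from all states together without disturbing their order.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $a^1,a^2\in\{0,1\}^{\mathcal O}$. There is a random map $F:\mathcal S\to\mathcal S$, isotone in every realization, such that $F(s)$ has law $P(\cdot\mid s,a^1,a^2)$ at each state $s$ where both actions are feasible.*

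To build $F$, we give each player the chance of winning an objective that they would have of capturing it if the opponent held it. Assumption 2 allows these two wins to be disjoint events. Thus two coupled campaigns that disagree about an objective may come to agree about it, but they never swap its owners.

**Theorem 1** (McCarthy et al. 2024). *Under Assumptions 1 and 2, all states $s\preceq s'$ satisfy*

$$
V^*(s')-V^*(s)\ \ge\ L(s')-L(s)\ =\sum_{o:\ s_o=1,\ s'_o=2}\ell_o. \tag{3}
$$

*In particular, $V^*$ is isotone.*

The proof lets each player act optimally for the state in which they own less. Those actions remain feasible where they own more, so Lemma 1 applies to both states at once.

## 5. Case Study

We illustrate the lottery on a campaign with one objective, of weight $\ell$. Give both players attack success probability $0.7$ and reinforce success probability $0.4$, the numbers in Figure 3 of McCarthy et al. (2024). Table 2 describes the battle regardless of who owns the objective.

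**Table 2.** The lottery for one objective

| Targeted by | Player 1 wins | Draw | Player 2 wins |
|---|---|---|---|
| Neither player | 0 | 1 | 0 |
| Player 1 only | 0.70 | 0.30 | 0 |
| Player 2 only | 0 | 0.30 | 0.70 |
| Both players | 0.42 | 0.16 | 0.42 |

By Theorem 1, it is optimal for both players to target the objective. The initial ownership then matters at the next stage only after a draw, so the gap $D=V^*(2)-V^*(1)$ satisfies $D=\ell+0.16\,\gamma D$. If the reinforce success probability is lowered to $2/7$, Assumption 2 holds with equality and the last row has no draw. In that case $D=\ell$, so the bound (3) is attained.

## 6. Conclusion

Under Assumptions 1 and 2, each battle is a lottery with monotone odds in which draws go to the owner. This description reduces the isotonicity theorem to one comparison of two matrix games. It would be interesting to know whether a similar description exists when objectives have several degrees of control.

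## Appendix A. Proofs of Statements

*Proof of Lemma 1.* For each player $i$, objective $o$, and state $s$, let $w^i_o(s)$ be the expression (1) evaluated at the state obtained from $s$ by setting coordinate $o$ to $-i$. Setting a coordinate to a constant preserves $\preceq$, so Assumption 1 makes $w^1_o$ antitone and $w^2_o$ isotone. Moreover,

$$
w^1_o(s)+w^2_o(s)\le1 .
$$

This is Assumption 2 if $a^1_o=a^2_o=1$, and otherwise one of the two probabilities is zero.

We may therefore take independent uniform variables $U_o$ on $[0,1]$ and define

$$
F(s)_o=\begin{cases}
1 & \text{if } U_o<w^1_o(s) & \text{(Player 1 wins } o\text{)},\\
2 & \text{if } U_o>1-w^2_o(s) & \text{(Player 2 wins } o\text{)},\\
s_o & \text{otherwise} & \text{(draw)}.
\end{cases}
$$

If $s_o=-i$, then $o$ changes hands with probability $w^i_o(s)$, which equals (1). The coordinates are independent, so $F(s)$ has the required law.

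Now let $s\preceq s'$. If Player 2 wins $o$ at $s$, or Player 1 wins $o$ at $s'$, then by monotonicity of $w^2_o$ and $w^1_o$ that player wins $o$ at both states, and $F(s)_o=F(s')_o$. Otherwise, $F(s)_o\le s_o\le s'_o\le F(s')_o$. Hence $F(s)\preceq F(s')$. ∎

*Proof of Theorem 1.* Since $\mathcal S$ is finite, we can set

$$
\delta=\min_{y\preceq y'}\big(V^*(y')-V^*(y)\big).
$$

Fix $s\preceq s'$, and draw $a^1\sim\pi^1(s')$ and $a^2\sim\pi^2(s)$ independently. Owning more objectives never closes a player's line of control, so $\mathcal A^1_{s'}\subseteq\mathcal A^1_s$ and $\mathcal A^2_s\subseteq\mathcal A^2_{s'}$. Both actions are thus feasible at both states. Given the actions, draw $F$ as in Lemma 1. The guarantees of $\pi^1(s')$ and $\pi^2(s)$ from Section 4.1 read

$$
V^*(s')\ge L(s')+\gamma\,\mathbb E\,V^*(F(s')),\qquad
V^*(s)\le L(s)+\gamma\,\mathbb E\,V^*(F(s)).
$$

Subtracting and using $F(s)\preceq F(s')$ gives

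$$
V^*(s')-V^*(s)\ \ge\ L(s')-L(s)+\gamma\delta. \tag{4}
$$

Since $L(s')\ge L(s)$, minimizing (4) over $s\preceq s'$ yields $\delta\ge\gamma\delta$. As $\gamma<1$, we have $\delta\ge0$, and (4) implies (3). ∎

*Remark.* Proposition 2 of McCarthy et al. (2024) also uses the isotonicity of the value iterates started from $L$, which the same subtraction supplies. Replace $V^*$ in (2) by any isotone function, and use optimal strategies of the resulting matrix games. The value at $s'$ then exceeds the value at $s$ by at least $L(s')-L(s)$. Hence, under Assumptions 1 and 2, every such iterate satisfies (3).
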